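# Memory identifies a Markov chain observed at random times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain on $N$ symbols is seen through a subsequence whose time gaps are iid, unobserved and of unknown law. For a first-order chain, recovering the kernel requires prior constraints, such as forbidden transitions. We show that these constraints become unnecessary when the chain has order $k\ge2$. For every gap law other than the point mass at $0$, almost every kernel of order $k$ is determined by the law of the observations. The only exception is $N=k=2$, where identifiability can fail on an open set. In all other cases we construct a consistent and asymptotically Gaussian estimator.

## 1. Introduction

Records of a discrete process often keep the order of the observations but lose their dates. Barsotti, De Castro, Espinasse and Rochet [2] studied this situation for a first-order Markov chain $X$ with transition matrix $P$. The observed subsequence is then a Markov chain whose transition matrix $Q$ commutes with $P$. They estimate $P$ from this relation and a known list of its zeros.

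### 1.1. Problem

Some prior information is unavoidable at order one, since the observed chain could itself be the original chain, seen with unit gaps. This argument breaks down at higher order. A subsequence of a second-order chain is in general not a second-order chain, so the sampling may leave a trace.

**Problem:** *Can a Markov chain of order $k\ge 2$, with no forbidden transition, be recovered from a subsequence whose gaps are unobserved and follow an arbitrary unknown law?*

The chain of words of length $k$ has a sparse transition matrix, which suggests applying [2] to it. But only the last letter of each word is observed. The data therefore determine $Q$ only up to a change of basis, and this change of basis destroys the pattern of zeros.

### 1.2. Main result

The answer is as follows. *If $k\ge2$ and $(N,k)\neq(2,2)$, then for every gap law $\mu\ne\delta_0$, almost every chain of order $k$ on $N$ symbols is identifiable among all chains of order at most $k$ and all gap laws. Its kernel can be estimated at rate $\sqrt n$. If $N=k=2$, an open set of chains is not identifiable, for instance under Poisson or geometric gaps.*

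Earlier work on finite chains relies on side information. The zeros of [2] are replaced by affine constraints in [3], and forbidden entries are used to recover graphs from eigenspaces in [6]. In [1] the gaps are observed. The algorithms of [11] for hidden Markov models take deletion probabilities or sequence lengths as input, and that paper notes that a first-order chain does not reveal its deletion rate. Closer in spirit is [8], where non-Gaussian noise identifies a linear autoregression subsampled at a fixed step. To our knowledge, no identifiability result was available for higher-order chains with an unknown gap law.

The use of commutation comes from [2]. The recovery of $Q$ up to a change of basis is the classical realization argument for functions of Markov chains [5, 7]. The new ingredient is Theorem 2.2, which removes the change of basis. Its proof borrows the Hermann–Martin curve [10] from linear systems theory.

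### 1.3. Paper organization

Section 2 sets up the model and states the identifiability theorem. Section 3 builds the estimator. Section 4 treats the exceptional case and Section 5 concludes. All proofs are in the Appendix.

## 2. The problem

Let $\mathcal E=\{1,\dots,N\}$ with $N\ge2$, let $k\ge 2$, and put $M=N^k$. Consider a stationary chain $X$ of order $k$, with kernel
$$p_w(a,b)=\mathbb P(X_{m+1}=b\mid X_{m-k+1}\cdots X_m=aw),\qquad a,b\in\mathcal E,\ w\in\mathcal E^{k-1}.$$
Its last $k$ symbols form a first-order chain on $\mathcal E^k$. The transition matrix $P$ of this chain has entries $P(aw,wb)=p_w(a,b)$ and vanishes elsewhere.

We call any matrix supported on the pairs $(aw,wb)$ a *de Bruijn matrix*, and the $N\times N$ matrices $p_w$ its *blocks*. Let $\mathcal P$ be the set of stochastic de Bruijn matrices, with its Lebesgue measure. It includes the chains of order less than $k$.

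We observe $Y_j=X_{T_j}$, where the gaps $T_{j+1}-T_j$ are iid with law $\mu$ on $\{0,1,2,\dots\}$ and independent of $X$. Put
$$Q=G_\mu(P)=\sum_{l\ge0}\mu(l)P^l.$$
Let $D_a$ be the diagonal projection on the words ending in $a$, and $V_a$ its range. If the row vector $\pi$ is the stationary law of the words, then
$$\mathbb P(Y_1=y_1,\dots,Y_l=y_l)=\pi D_{y_1}QD_{y_2}\cdots QD_{y_l}\mathbf 1.\tag{1}$$
We call $(P,\mu)$ *identifiable* if every $P'\in\mathcal P$ that produces the same law of $Y$, with some gap law and some stationary distribution, equals $P$.

**Theorem 2.1.** *Let $k\ge2$ and $(N,k)\ne(2,2)$. There is a proper algebraic subset $\mathcal N\subset\mathcal P$ such that $(P,\mu)$ is identifiable whenever $P\notin\mathcal N$ and $G_\mu(P)$ has simple spectrum. For each $\mu\neq\delta_0$, both conditions hold for almost every $P$.*

Let $\mathcal X$ be the set of matrices $CP'C^{-1}$, where $P'$ is an invertible de Bruijn matrix and $C$ commutes with every $D_a$. We shall see that any competitor of $P$ gives an element of $\mathcal X$ in the commutant $\operatorname{Com}(P)$. Theorem 2.1 thus rests on the following statement.

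**Theorem 2.2.** *Let $k\ge2$ and $(N,k)\ne(2,2)$. For all complex de Bruijn matrices $P$ outside an algebraic hypersurface,*
$$\operatorname{Com}(P)\cap\mathcal X=\{cP,\ cP^{-1}:c\neq0\}.\tag{2}$$

To prove it, we nearly disconnect the word $1\cdots1$ from the other words. The weight of its loop becomes a freely moving eigenvalue, whose eigenvector traces a curve. A competitor must parametrize the same curve, which forces it to be a Möbius function of $P$ in the limit. A rank argument then leaves only $cP^{\pm1}$.

Some bound on the order of the competitors is necessary. Interleaving two independent copies of $X$ gives a chain of order $2k$, and observing that chain with doubled gaps reproduces the law of $Y$.

## 3. Construction of the estimator

As in [2], we retain from $Q=G_\mu(P)$ only that the two matrices commute. Let $\Theta$ be the compact set of triples $\theta'=(P',Q',\pi')$ such that
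$$P'\in\mathcal P,\qquad Q'\in[-2,2]^{M\times M},\qquad \pi'\in[-2,2]^M,\qquad Q'\mathbf 1=\mathbf 1,\qquad P'Q'=Q'P'.$$
Let $m(\theta')$ be the vector of the expressions (1), computed with $Q'$ and $\pi'$, over all words of length $2M$. Let $\hat m$ be the vector of frequencies of these words in $Y_1,\dots,Y_n$. We choose a measurable minimizer
$$(\hat P,\hat Q,\hat\pi)\in\operatorname*{argmin}_{\theta'\in\Theta}\|\hat m-m(\theta')\|^2 .$$

Call $P\in\mathcal P$ *regular* if it is invertible, has positive blocks, satisfies (2), and has pairwise distinct odds ratios
$$\omega_w=\frac{p_w(1,2)\,p_w(2,1)}{p_w(1,1)\,p_w(2,2)}.$$

**Lemma 3.1.** *Let $(N,k)\ne(2,2)$. The non-regular matrices lie in a proper algebraic subset of $\mathcal P$. For each $\mu\ne\delta_0$, the matrix $G_\mu(P)$ has simple spectrum for almost every $P$.*

Suppose that $P$ is regular and that $Q$ has simple spectrum, and write $\theta=(P,Q,\pi)$. Near $\theta$, the set $\Theta$ is a manifold. Its coordinates are the free entries $p'$ of $P'$, the entries of $\pi'$, and the coefficients in
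$$Q'=I+\sum_{l=1}^{M-1}\alpha_l(P'^l-I).$$
Let $J$ be the Jacobian matrix of $m$ at $\theta$ in these coordinates. Since $Q$ is irreducible and aperiodic, the limit theorems for finite Markov chains give $\hat m\to m(\theta)$ almost surely and $\sqrt n(\hat m-m(\theta))\to\mathcal N(0,\Sigma)$ in law, for some $\Sigma$.

**Theorem 3.2.** *Suppose that $P$ is regular and that $Q$ has simple spectrum. Then $\theta$ is the only point of $\Theta$ with image $m(\theta)$, and $J$ is injective. The estimator is strongly consistent, and*
$$\sqrt n\,(\hat p-p)\xrightarrow{d}\mathcal N(0,\Gamma\Sigma\Gamma^\top),$$
*where $\Gamma$ consists of the rows of $(J^\top J)^{-1}J^\top$ corresponding to $p$.*

No moment of $\mu$ is required. Since $Q$ is recovered too, so are the values of $G_\mu$ at the $M$ eigenvalues of $P$. These determine $\mu$ among the laws supported on $\{0,\dots,M-1\}$.

## 4. Study of the exceptional case

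Let $N=k=2$. A kernel is described by the four probabilities of repeating the last symbol,
$$r_1=P(11,11),\quad s_1=P(21,11),\quad r_2=P(22,22),\quad s_2=P(12,22).$$

**Proposition 4.1.** *Suppose that $\mu$ charges four consecutive integers. Then $(P,\mu)$ is not identifiable whenever $(r_1,s_1,r_2,s_2)$ is close enough to $(\frac12,\frac23,\frac23,\frac45)$ and*
$$r_2(s_1-r_1)(1-s_2)\ne r_1(s_2-r_2)(1-s_1).\tag{3}$$

The competitor is conjugate to $\varphi(P)$, for a Möbius map $\varphi$ fixing $1$. Such a map has two parameters, and for $N=k=2$ membership of $\varphi(P)$ in $\mathcal X$ imposes exactly two equations. In all other cases there are too many equations.

## 5. Conclusion

A bound on the length of the memory can replace the known zeros of [2], as soon as the memory exceeds one step and $(N,k)\ne(2,2)$.

Two limitations remain. The exceptional set $\mathcal N$ is not described explicitly. Also, the estimator establishes the parametric rate but is not designed for computation: it uses words of length $2N^k$ and a non-convex criterion, and we have not tested it numerically.

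## 6. Appendix

### 6.1. Technical lemmas

All fields below contain $\mathbb C$. We write $e_x$ for the canonical basis, $z=1\cdots1\in\mathcal E^k$ and $h=N^{k-1}$. For invertible $A$, put $D_a^{(j)}(A)=A^{-j}D_aA^j$. A subspace is *stable* if every $D_a$ maps it into itself.

**Lemma 6.1.** *An invertible matrix $A$ lies in $\mathcal X$ if and only if the idempotents $D_a^{(j)}(A)$, $0\le j<k$, commute and every product*
$$F_x(A)=\prod_{j=0}^{k-1}D^{(j)}_{x_{k-j}}(A),\qquad x\in\mathcal E^k,$$
*has rank one. In that case, let $e'_x$ span the range of $F_x(A)$. We call $(e'_x)$ an adapted basis, and the following hold.*

*(a) $A$ is de Bruijn in this basis, and $A^{-j}V_a=\operatorname{span}\{e'_x:x_{k-j}=a\}$ for $0\le j<k$. If $A$ is de Bruijn, the canonical basis is adapted.*

*(b) $A^{-1}\in\mathcal X$. For $|j|<k$, the matrix $A^jD_aA^{-j}$ commutes with every $D_b$, so that $A^jV_a$ is stable.*

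*(c) $D_aA$ has at most one nonzero eigenvalue, counted with multiplicity.*

*Proof.* Let $\Delta_a^{(j)}$ be the diagonal indicator of $x_{k-j}=a$. A matrix $A$ is de Bruijn exactly when $\Delta_a^{(j)}A=A\Delta_a^{(j+1)}$ for all $a$ and all $j\le k-2$. For invertible $A$, this says that $D_a^{(j)}(A)=\Delta_a^{(j)}$ for $j<k$. Necessity follows by conjugation.

Conversely, the $F_x(A)$ are orthogonal idempotents with sum $I$. The map $C:e_x\mapsto e'_x$ conjugates $\Delta_a^{(j)}$ to $D_a^{(j)}(A)$. Hence $C$ commutes with the $D_a$ and $C^{-1}AC$ is de Bruijn. This also proves (a).

Part (b) follows from $D_a^{(j)}(A^{-1})=A^{k-1}D_a^{(k-1-j)}(A)A^{1-k}$. For (c), note that $(D_aA)^k=A^{k-1}F_{a\cdots a}(A)A$ has rank one. ∎

If $P$ is an invertible de Bruijn matrix, $H$ commutes with $P$, and $A=P(I+\delta H)$, then expanding in $\delta$ gives
$$[D_a^{(i)}(A),D_b^{(j)}(A)]=(j-i)\,\delta\,[\Delta_a^{(i)},[\Delta_b^{(j)},H]]+O(\delta^2).\tag{4}$$
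The first-order terms vanish for all $a,b$ and all $0\le i,j<k$ exactly when
$$H(x,y)=0\quad\text{whenever $x$ and $y$ differ in at least two positions.}\tag{5}$$

**Lemma 6.2.** *Let $P$ be a de Bruijn matrix whose blocks have no zero in their first column or second row, and whose odds ratios $\omega_w$ are pairwise distinct. If $H$ commutes with $P$ and satisfies (5), then $H$ is scalar.*

*Proof.* Let $w,w'\in\mathcal E^{k-1}$ differ in exactly one position. By (5), the entry $(aw,w'b)$ of $PH=HP$ reads
$$p_w(a,b)\,H(wb,w'b)=H(aw,aw')\,p_{w'}(a,b).$$
The equations with $b=1$ or $a=2$ show that the entries of $H$ appearing here are all zero or all nonzero. The latter would give $\omega_w=\omega_{w'}$, so they are all zero.

Every pair of words differing in one position has the form $(wb,w'b)$ or $(aw,aw')$. Hence $H$ is diagonal. Its diagonal is constant along the arcs $aw\to w1$, which lead from every word to $z$. ∎

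**Lemma 6.3.** *Let $\Omega$ be $\mathcal E^k$ or $\mathcal E^k\setminus\{z\}$. Let $P_\Omega$ be the restriction to $\Omega$ of a de Bruijn matrix whose blocks have algebraically independent entries over $\mathbb C$. Then $P_\Omega$ is invertible and has simple spectrum, and its characteristic polynomial has the full symmetric group as Galois group over $\mathbb C(P_\Omega)$.*

*Let $u_i$ and $v_i$ be dual bases of right and left eigenvectors, and put $d^a=(v_iD_au_j)_{i,j}$. Then:*

*(a) no coordinate of $u_i$ or $v_i$, and no entry of $d^a$, is zero;*

*(b) no principal minor of $d^a$ of size at most $\operatorname{rank}d^a$ is zero.*

*Proof.* The de Bruijn graph has a Hamiltonian cycle [9]. The predecessor and successor of $z$ on this cycle are joined by an arc, so $\Omega$ has a Hamiltonian cycle in both cases. Give it unit weights, give the loop at $2\cdots2$ weight $t$, and set the other entries to zero. With $s=|\Omega|$, the characteristic polynomial becomes $X^s-tX^{s-1}-1$.

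We use the classical monodromy argument (see [12, §4.4]). The Galois group of this polynomial over $\mathbb C(t)$ is the monodromy group of $X\mapsto X-X^{1-s}$. The critical points over finite values are the $s$ simple roots of $X^s=1-s$, and their images $sX/(s-1)$ are distinct. The group is thus transitive and generated by transpositions, so it is the symmetric group. The Galois group of a separable specialization embeds in the generic one. This proves the first assertions.

The Galois group permutes the spectral projectors $E_i=u_iv_i$. If $E_i(x,x)$ vanished for one $i$, it would vanish for all, contradicting $\sum_iE_i=I$. If $E_iD_aE_j$ vanished for one pair $i\ne j$, it would vanish for all such pairs. Then $D_a$ would commute with $P_\Omega$, contradicting strong connectivity.

Finally, the principal minors of $d^a$ of size $r$ are Galois conjugates, with sum $\binom{\operatorname{rank}d^a}{r}$. This gives (b), and the case $r=1$ completes (a). ∎

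The next lemma uses a weak form of the normality of irreducible multi-affine hypersurfaces [4], which we prove directly.

**Lemma 6.4.** *Let $G$ be an invertible matrix supported on a strongly connected digraph, with algebraically independent entries on the arcs. Let $\Delta$ be a diagonal matrix whose entries take at most two values $s,s'$, both algebraic over $\mathbb C(G)$. Then $\dim\ker(G-\Delta)\le1$.*

*Proof.* Let $\mathbb F$ be the algebraic closure of $\mathbb C(s,s')$, and $\tau\le2$ its transcendence degree over $\mathbb C$. Let $Z$ be a matrix of variables with the support of $G$. The polynomial $f=\det(Z-\Delta)\in\mathbb F[Z]$ is nonzero and has degree at most one in each variable. In particular it is square-free.

Suppose that $\dim\ker(G-\Delta)\ge2$. Then all cofactors vanish at $G$. The Zariski closure $\mathcal Z$ of the point $G$ over $\mathbb F$ is irreducible, has codimension $\tau$, and lies in the singular locus of $\{f=0\}$. Hence $\tau=2$, and so $ss'\ne0$.

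The monomials of $f$ therefore correspond exactly to the unions of vertex-disjoint cycles, including the empty union. In a factorization $f=f'f''$, the factors have disjoint sets of variables and nonzero constant terms. Each cycle then belongs to one factor, and cycles belonging to different factors are vertex-disjoint. Strong connectivity forces one factor to be constant. Thus $f$ is irreducible.

Every variable $\xi$ occurs in $f$, so $f=\xi f_1+f_0$ with $f_0,f_1$ nonzero, coprime and free of $\xi$. The set $\{f_0=f_1=0\}$ contains $\mathcal Z$ and has codimension two, so $\mathcal Z$ is one of its components. Hence $\mathcal Z$ is invariant under translation of $\xi$. This holds for every variable, which is impossible for a nonempty proper subvariety. ∎

### 6.2. Proofs

#### Proof of Theorem 2.2

The complex matrices for which (2) fails form a constructible set. If it were Zariski dense, it would contain a nonempty open set. Then (2) would fail for every de Bruijn matrix with algebraically independent entries over an algebraically closed extension of $\mathbb C$. It is therefore enough to prove (2) for one such matrix.

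**Step 1. The degeneration.** Let $W=\operatorname{span}\{e_x:x\ne z\}$. Let $P_1$ be the matrix of Lemma 6.3 on $\mathcal E^k\setminus\{z\}$, with eigenvalues $\lambda_i$ and eigenvectors $u_i,v_i$ for $1\le i<M$. Let $K_0$ be the algebraic closure of $\mathbb C(P_1)$.

Let $\lambda$ be a new variable. Let the column $\beta$ and the row $\eta$ carry new variables on the arcs entering and leaving $z$. Let $K_1$ be the algebraic closure of $K_0(\lambda,\beta,\eta)$, and $K$ the algebraically closed field of Puiseux series in $\varepsilon$ over $K_1$. A series is *integral* if its order is nonnegative. We write $\mathfrak m$ for the series of positive order, and a bar for reduction modulo $\mathfrak m$.

Consider
$$P=\begin{pmatrix}P_1&\varepsilon\beta\\ \varepsilon\eta&\lambda\end{pmatrix},\qquad P^+=\begin{pmatrix}P_1&\beta\\ \varepsilon^2\eta&\lambda\end{pmatrix},\qquad P^-=\begin{pmatrix}P_1&\varepsilon^2\beta\\ \eta&\lambda\end{pmatrix}.$$
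These matrices are conjugate by diagonal matrices. Their eigenvalues reduce to the distinct elements $\lambda_0=\lambda,\lambda_1,\dots,\lambda_{M-1}$. By Lagrange interpolation, their spectral projectors $E_i$ and $E_i^\pm$ are integral.

Let $A\in\operatorname{Com}(P)\cap\mathcal X$. Write $A=\sum_if_iE_i$, and put $A^\pm=\sum_if_iE_i^\pm\in\mathcal X$. We are free to rescale $A$ or to replace it by $A^{-1}$.

Put $R=(\lambda-P_1)^{-1}=\sum_{i\ge1}u_iv_i/(\lambda-\lambda_i)$. Lemma 6.3(a) gives
$$\xi R\beta\ne0\quad\text{and}\quad\eta Ry\neq0\tag{6}$$
for every nonzero row $\xi$ and every nonzero column $y$ over $K_0$.

**Step 2. The ratios $f_i/f_j$, for $i,j\ge1$, lie in $K_0^\times+\mathfrak m$.**

Let $|\cdot|$ be a valuation of $K$ of arbitrary rank, written multiplicatively, which is trivial on $K_0$ and less than $1$ on $\mathfrak m$. We claim that
$$|f_1|=\dots=|f_{M-1}|.\tag{7}$$

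This suffices. For the $\varepsilon$-adic valuation, (7) shows that $f_i/f_j$ has a nonzero reduction $c\in K_1$. If $c\notin K_0$, then $c$ is transcendental over $K_0$, so some valuation of $K_1$ is trivial on $K_0$ and nontrivial at $c$. Value each series lexicographically, first by its order and then by this valuation of its leading coefficient. The result contradicts (7).

To prove (7), work in the eigenbasis $E_0e_z,E_1u_1,\dots,E_{M-1}u_{M-1}$, and write $\mathbf e_i$ for its coordinate vectors. Then $A=\operatorname{diag}(f_i)$, and the matrices $D_a$ have entries in $K_0+\mathfrak m$. Denote reduction for $|\cdot|$ by a tilde. The matrix $\tilde D_a$ is the direct sum of the scalar $\mathbb 1\{a=1\}$, at index $0$, and of $d^a$. Here $d^1$ has rank $h-1$ and the other $d^a$ have rank $h$.

The reduction of a subspace is the set of reductions of its vectors with all coordinates of value at most $1$. It has the same dimension, and reduction preserves stability.

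Call a partition $(I,I')$ of the indices a *cut* if $|f_i|>|f_j|$ for all $i\in I$ and $j\in I'$. We rule out three situations in turn.

*A cut with a part of size between $2$ and $h$.* After inverting $A$ if necessary, this part is $I$. By Lemma 6.1(c), the principal minors of $D_aA$ of size $|I|$ sum to zero:
$$\sum_{|S|=|I|}\det\big((D_a)_{SS}\big)\prod_{i\in S}f_i=0.$$
The product for $S=I$ strictly dominates the others. Hence $\det((\tilde D_a)_{II})=0$ for every $a$. This contradicts Lemma 6.3(b), applied with $a=2$ if $0\notin I$ and with $a=1$ if $0\in I$.

*A cut with both parts larger than $h$.* By Lemma 6.3(b), a nonzero vector of $\tilde V_2$ cannot vanish at $h$ of the indices $i\ge1$. So every nonzero vector of $V_2$ attains its largest coordinate value both on $I$ and on $I'$. By Lemma 6.1(a), there is a nonzero $y\in V_2$ with $Ay\in V_2$. Since $y$ attains its maximum on $I$, the vector $Ay$ cannot attain its maximum on $I'$. This is a contradiction.

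*The remaining cuts.* Every cut now has a part of size one. After scaling, all the $|f_i|$ equal $1$, except for at most one larger and one smaller value. Suppose that (7) fails. After inversion, we may assume that $|f_i|>1$ for some $i\ge1$.

If $|f_j|<1$ for some $j\ge1$, then $(f_j/f_i)AD_2A^{-1}$ reduces to $d^2_{ij}\mathbf e_i\mathbf e_j^\top$. By Lemma 6.1(b), this matrix commutes with $\tilde D_2$. So $\mathbf e_i$ is an eigenvector of $\tilde D_2$, contrary to Lemma 6.3(a). We are left with $|f_0|\le1$ and $|f_j|=1$ for $j\ne0,i$.

Let $\Lambda=\operatorname{diag}(\tilde f_j)_{j\ne0,i}$, acting on the vectors with $y_0=y_i=0$. Put
$$g=\tilde D_2\mathbf e_i-d^2_{ii}\mathbf e_i ,$$
which is a nonzero vector of this kind. Call a subspace $U$ *admissible* if $AU$ is stable, $\tilde U\subset\{y_0=0\}$ and $\tilde U\not\subset\{y_i=0\}$.

For admissible $U$, choose a basis reducing to a basis of $\tilde U$, in which one vector has $i$-th coordinate $1$ and the others have $i$-th coordinate $0$. Applying $A$ and dividing the first image by $f_i$ gives
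$$\widetilde{AU}=\operatorname{span}(\mathbf e_i)\oplus\Lambda\big(\tilde U\cap\{y_i=0\}\big).\tag{8}$$
This space is stable, so it contains $g$. Therefore $\Lambda^{-1}g\in\tilde U$ for every admissible $U$.

The space $V_2$ is admissible. If $N\ge3$, so is $V_3$, which contradicts $\tilde V_2\cap\tilde V_3=0$.

If $N=2$, then $k\ge3$, and we take $U=V_1\cap AV_2=D_1AV_2$. The space $AU=AV_1\cap A^2V_2$ is stable by Lemma 6.1(b). By (8) applied to $V_2$, the space $\tilde U$ lies in $\{y_0=0\}$ and contains $\tilde D_1\mathbf e_i$, whose $i$-th coordinate is nonzero. So $U$ is admissible, which contradicts $\tilde V_1\cap\tilde V_2=0$. This proves (7).

We now scale $A$ so that $f_i\in K_0^\times+\mathfrak m$ for $i\ge1$, and set
$$A_1=\sum_{i\ge1}\bar f_i\,u_iv_i .$$
This invertible matrix is defined over $K_0$. In particular, it does not depend on $\lambda$, $\beta$ or $\eta$.

**Step 3. The series $f_0$ has order zero.** Put $\Pi=I-D_1$ and $u=e_z+R\beta$, so that $\bar E_0^+=ue_z^\top$.

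If $f_0\in\mathfrak m$, then $f_0A^+D_2(A^+)^{-1}$ reduces to $A_1D_2R\beta\,e_z^\top$. This matrix commutes with $D_1$, so $\Pi A_1D_2R\beta=0$. By (6), $\Pi A_1D_2=0$. Thus $A_1$ maps $V_2$ into $V_1\cap W$, which is impossible since their dimensions are $h$ and $h-1$. The same argument for $A^{-1}$ excludes $1/f_0\in\mathfrak m$.

Put $\kappa=\bar f_0\in K_1^\times$. The matrices $A^\pm$ and their inverses are integral. The rank of an idempotent equals its trace, so Lemma 6.1 gives $\bar A^\pm\in\mathcal X$.

**Step 4. $\kappa=\varphi(\lambda)$ for a nonconstant rational function $\varphi$ over $K_0$.**

The matrix $\bar A^+$ preserves $W$ and restricts to $A_1$ there. On the quotient by $W$, the matrix $D_1$ acts as the identity. So for $x\ne z$, the range of $F_x(\bar A^+)$ lies in $W$ and equals that of $F_x(A_1)$. We can therefore choose an adapted basis for $\bar A^+$ such that the $e'_x$, $x\ne z$, form a basis of $W$ defined over $K_0$, and $e'_z-e_z\in V_1\cap W$.

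Since $(N,k)\ne(2,2)$, there is a nonconstant word $x$ whose last two letters differ from $1$. Let $\xi$ be the coordinate along $e'_x$. By Lemma 6.1(a), both $\xi$ and $\xi(\bar A^+)^{-1}$ vanish on $V_1$. The equation $\bar A^+u=\kappa u$ then gives
$$\xi R\beta=\kappa\,\xi A_1^{-1}R\beta .$$
By (6), $\kappa\in K_0(\lambda,\beta)$. If $\kappa$ were in $K_0$, then (6) would give $\xi A_1=\kappa\xi$. This is impossible, because the de Bruijn graph has no loop at $x$.

The matrix $\bar A^-$ is block lower triangular, with diagonal blocks $A_1$ and $\kappa$. The space $\{y\in V_2:\bar A^-y\in V_2\}$ is contained in $\{y\in V_2:A_1y\in V_2\}$. Both have dimension $N^{k-2}$ by Lemma 6.1(a), so they coincide. Hence $y=e'_{2\cdots2}$ satisfies $\bar A^-y=A_1y$.

Applying the left eigenvector $(\eta R,1)$ of $\bar A^-$ gives $\eta RA_1y=\kappa\,\eta Ry$. Thus $\kappa\in K_0(\lambda,\eta)$ as well, and so $\kappa\in K_0(\lambda)$.

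**Step 5. $\varphi$ is a Möbius map and $A_1=\varphi(P_1)$.**

Let $B$ and $B'$ be the matrices with columns $e_{c1\cdots1}$ and $e'_{c1\cdots1}$ respectively, for $c\ne1$. Since $\bar A^+e'_z-\kappa e'_z\in\operatorname{Im}B'$, the equation $\bar A^+u=\kappa u$ gives
$$u-e'_z\in(\kappa-A_1)^{-1}\operatorname{Im}B'.$$
Apply $\Pi$, and use that $\beta$ is a generic vector of $\operatorname{Im}B$ over $K_0(\lambda)$. We obtain
$$\operatorname{Im}\Pi(\lambda-P_1)^{-1}B\ \subset\ \operatorname{Im}\Pi(\varphi(\lambda)-A_1)^{-1}B'.\tag{9}$$

For $t\in K_0$ put
$$L(t)=\{\Pi y:\ y\in W,\ (t-P_1)y\in\operatorname{Im}B\},\qquad L(\infty)=\operatorname{Im}P_1^{k-1}B.$$
All these spaces have dimension $N-1$. This is clear at $\infty$. For finite $t$, the matrix $(t-P_1,\,-B)$ is onto by Lemma 6.3(a), so the vectors $y$ form a space of dimension $N-1$. Suppose that one of them lies in $V_1$. Since $\operatorname{Im}P_1^sB\subset V_1$ for $s\le k-2$, induction gives $P_1^sy\in V_1$ for all $s<k$. Then $y$ is supported on $z$, so $y=0$.

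Let $\ell=e_{2\cdots2}^\top$. Both $\ell$ and $\ell P_1^{-1}$ vanish on $V_1\cap W$, which contains $\operatorname{Im}B$. It follows that
$$\ell=t\,\ell P_1^{-1}\ \text{ on }L(t),\qquad \ell P_1^{-1}=0\ \text{ on }L(\infty).\tag{10}$$
By (6), $\ell$ is nonzero on $L(t)$ for all but finitely many $t$. So $t\mapsto L(t)$ is generically injective.

For each $(N-1)\times(M-1)$ matrix $\Xi$ over $K_0$ with $\Xi\Pi=\Xi$, define
$$g_\Xi(t)=\det\begin{pmatrix}t-P_1&-B\\ \Xi&0\end{pmatrix}=\det(t-P_1)\,\det\big(\Xi(t-P_1)^{-1}B\big).$$
Define $g'_\Xi$ in the same way from $A_1$ and $B'$.

We have $\Pi P_1^sB=\Pi A_1^sB'=0$ for $s\le k-2$. Hence all these polynomials have degree at most $r=M-1-k(N-1)$, and we regard them as binary forms of degree $r$ on the projective line. The coefficient of $t^r$ in $g_\Xi$ is $\det(\Xi P_1^{k-1}B)$, and $\Pi P_1^{k-1}B=P_1^{k-1}B$.

For every $t$, including $\infty$, the form $g_\Xi$ vanishes at $t$ exactly when $\Xi$ is not injective on $L(t)$. The $g_\Xi$ therefore have no common zero. They define a map $g$ of degree $r$ from the projective line to a projective space. It is generically injective, because $g(t)$ determines $L(t)$.

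After removal of their common factor, the $g'_\Xi$ define a map $g'$, and (9) gives $g=g'\circ\varphi$. Generic injectivity forces $\deg\varphi=1$. Then $g'$ also has degree $r$, so the forms $g'_\Xi$ have no common zero either.

Fix $i\ge1$ and put $t=\varphi^{-1}(\bar f_i)$. If $\Xi u_i=0$, then $g'_\Xi(\bar f_i)=0$, because $(u_i,0)$ lies in the kernel of the defining matrix. Hence $g_\Xi(t)=0$. Thus no $\Xi$ annihilating $\Pi u_i$ is injective on $L(t)$, which means that $\Pi u_i\in L(t)$.

Since $\ell u_i\ne0$, relation (10) gives $t=\lambda_i$. So $\bar f_i=\varphi(\lambda_i)$, as claimed.

**Step 6. $\varphi(t)=ct$ or $\varphi(t)=c/t$.** Write $\varphi(t)=(a_1t+a_0)/(b_1t+b_0)$.

There are $(N-1)N^{k-2}\ge2$ words $x$ with $x_k=2\ne x_{k-1}$. For each of them, $e'_x\in V_2$ and $D_2A_1e'_x=0$. The independent vectors $(b_1P_1+b_0)^{-1}e'_x$ therefore lie in the kernel of
$$D_2(a_1P_1+a_0)+(I-D_2)(b_1P_1+b_0).$$

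If $a_1b_1\ne0$, this contradicts Lemma 6.4 for $G=P_1$. If $a_0b_0\ne0$, it contradicts Lemma 6.4 for $G=P_1^{-1}$. The lemma applies to this matrix because inverting $P_1$ amounts to inverting its square blocks, which gives algebraically independent entries on the reversed graph.

So $a_1b_1=a_0b_0=0$. As $\varphi$ is nonconstant, it has the stated form.

**Step 7. Conclusion.** After scaling, and inverting if necessary, $\bar f_i=\lambda_i$ for all $i\ge0$. Scale once more so that $(P^+)^{-1}A^+$ has eigenvalue exactly $1$ at index $0$.

Suppose that $A\ne P$. Then $A^+=P^+(I+\delta H)$, where $0\ne\delta\in\mathfrak m$ and $H$ is an integral combination of the $E_i^+$, $i\ge1$, with $\bar H\ne0$. Dividing (4) by $\delta$ and reducing shows that $\bar H$ satisfies (5).

Moreover, $\bar H$ commutes with $\bar P^+$. This matrix meets the hypotheses of Lemma 6.2, since $\omega_{1\cdots1}=0$ and its other odds ratios are algebraically independent. So $\bar H$ is scalar. It has the eigenvalue $0$, hence $\bar H=0$. This contradiction proves that $A=P$. ∎

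#### Proof of Lemma 3.1

The conditions defining regularity are invariant under $P\mapsto c\Delta P\Delta^{-1}$, for $c>0$ and $\Delta$ positive diagonal. By Theorem 2.2, they hold for the de Bruijn matrices with positive blocks outside the zero set of a nonzero polynomial $f$.

By the Perron–Frobenius theorem, every de Bruijn matrix with positive blocks has the form $c\Delta P\Delta^{-1}$ with $P\in\mathcal P$. So for some $c$ and $\Delta$, the polynomial $P\mapsto f(c\Delta P\Delta^{-1})$ does not vanish identically on $\mathcal P$. Multiplying it by all the entries of the blocks proves the first assertion.

The rotation $x_1\cdots x_k\mapsto x_2\cdots x_kx_1$ has at least three cycles, whose weights can be varied independently. So some three eigenvalues of the generic de Bruijn matrix are algebraically independent. By Lemma 6.3, any three are.

Near a matrix with positive blocks and simple spectrum, let $\rho$ be the Perron root and $\lambda_i,\lambda_j$ two other eigenvalues. They are holomorphic in the entries, and $(\lambda_i/\rho,\lambda_j/\rho)$ takes an open set of values in the unit bidisc. Since $G_\mu$ is nonconstant, the holomorphic function
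$$G_\mu(\lambda_i/\rho)-G_\mu(\lambda_j/\rho)$$
is not identically zero. Its real zeros thus form a null set. Finally, $|G_\mu(t)|<1=G_\mu(1)$ for $|t|<1$. The second assertion follows from the parametrization $c\Delta P\Delta^{-1}$ and Fubini's theorem. ∎

#### Proof of Theorem 3.2

*Realization.* Since $Q$ has simple spectrum, $P^{\pm1}$ are polynomials in $Q$. By Lemma 6.1(a), the algebra generated by $Q$ and the $D_a$ contains all diagonal matrices. As $P$ is irreducible, it is the full matrix algebra.

The vectors obtained by applying monomials in $Q$ and the $D_a$ to $\mathbf 1$ therefore span $\mathbb R^M$. The span of those involving at most $l$ factors $Q$ grows strictly with $l$ until it is the whole space. So we can choose $M$ of them, each with fewer than $M$ factors $Q$, as the columns of an invertible matrix $U$. In the same way, starting from $\pi$, we obtain the rows of an invertible matrix $O$.

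For $\theta'\in\Theta$, define $U'$ and $O'$ by the same monomials in $Q'$ and the $D_a$. Since $\sum_aD_a=I$ and $Q'\mathbf 1=\mathbf 1$, the entries of
$$O'U',\quad O'Q'U',\quad O'D_aU',\quad O'\mathbf 1,\quad\pi'U'$$
are fixed linear forms in $m(\theta')$. If $m(\theta')=m(\theta)$, it follows that $U'$ is invertible and that $C=UU'^{-1}$ satisfies
$$CQ'=QC,\qquad CD_a=D_aC,\qquad C\mathbf 1=\mathbf 1,\qquad\pi'=\pi C.\tag{11}$$

*Uniqueness.* Put $A=CP'C^{-1}$. It commutes with $Q$, hence with $P$. Each column of $P'$ lies in one of the $V_a$, so the range of $A$ is stable. This range is also nonzero and invariant under $Q$, so it is the whole space. Thus $A\in\mathcal X$.

By (2) and $A\mathbf 1=\mathbf 1$, we have $A=P$ or $A=P^{-1}$. The second case is impossible, since $P^{-1}$ has eigenvalues outside the unit disc while $P'$ is stochastic. So $CP'=PC$. Because $D_a^{(j)}(P')=D_a^{(j)}(P)=\Delta_a^{(j)}$, the matrix $C$ commutes with every $\Delta_a^{(j)}$ and is diagonal. Now $C\mathbf 1=\mathbf 1$ gives $C=I$, and $\theta'=\theta$.

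*Injectivity of $J$.* Let $\theta_t$ be a smooth curve in $\Theta$ through $\theta$, with $m(\theta_t)=m(\theta)+O(t^2)$. Then (11) holds up to $O(t^2)$, with $C_t=I+tC_1+O(t^2)$. Hence
$$C_tP_tC_t^{-1}=P(I+tH)+O(t^2),$$
where $H$ commutes with $Q$, and so with $P$.

The idempotents $D_a^{(j)}(C_tP_tC_t^{-1})$ commute up to $O(t^2)$. By (4) and Lemma 6.2, $H$ is scalar, and evaluation at $\mathbf 1$ gives $H=0$. As above, $C_1$ then commutes with every $\Delta_a^{(j)}$ and satisfies $C_1\mathbf 1=0$. So $C_1=0$, and the curve has zero velocity.

*Asymptotics.* Compactness of $\Theta$, continuity of $m$ and uniqueness give strong consistency. For large $n$, the minimizer $\hat\theta$ thus lies in the coordinate chart and solves
$$J(\hat\theta)^\top\big(\hat m-m(\hat\theta)\big)=0.$$
By the implicit function theorem, it is a smooth function of $\hat m$, with differential $(J^\top J)^{-1}J^\top$ at $m(\theta)$. The delta method completes the proof. ∎

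#### Proof of Theorem 2.1

A competitor $(P',\mu')$ with stationary law $\pi'$ defines a point $(P',G_{\mu'}(P'),\pi')$ of $\Theta$ with the same image under $m$. Apply Lemma 3.1 and Theorem 3.2. ∎

#### Proof of Proposition 4.1

Consider
$$\varphi(t)=\frac{1-v}{1-uv}\cdot\frac{t-uv}{1-vt},\qquad A=\varphi(P),$$
with $u$ bounded and $v$ small and nonzero. The four $2\times2$ submatrices $D_aPD_b$ have rank one. By the block inversion formula for $I-vP$, so do $D_1AD_2$ and $D_2AD_1$.

The submatrix $D_1AD_1$ is singular exactly when $D_1(P-uv)+D_2(I-vP)$ is singular. Expanding the determinant and dividing by $v$ gives the equation $\Phi_1=0$, where
$$\Phi_1=u(uv-r_1)(1-r_2v)-\big[s_1-r_1+(1-s_1)uv\big]\big[1-s_2+(s_2-r_2)v\big].$$
Exchanging the indices gives the equation $\Phi_2=0$ for $D_2AD_2$.

At $(r_1,s_1,r_2,s_2)=(\frac12,\frac23,\frac23,\frac45)$, the point $(u,v)=(-\frac1{15},0)$ solves both equations, and
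$$\frac{\partial(\Phi_1,\Phi_2)}{\partial(u,v)}=\begin{pmatrix}-1/2&-8/225\\-2/3&-8/225\end{pmatrix}$$
is invertible. Every nearby kernel therefore has a nearby solution $(u,v)$. Condition (3) says that no solution has $v=0$.

For this solution, $A$ is close to $P$ and its four submatrices have rank one. Their kernels provide vectors $e'_{ab}\in V_b$ close to $e_{ab}$, with $Ae'_{ab}\in V_a$. Rescale these vectors so that their sum is $\mathbf 1$, and let $C:e_x\mapsto e'_x$. Then $P'=C^{-1}AC$ is a de Bruijn matrix close to $P$, with $P'\mathbf 1=\mathbf 1$. So $P'\in\mathcal P$, and its stationary law is $\pi C$.

At the base point, the characteristic polynomial of $P$ is
$$(t-1)\left(t^3-\tfrac16t^2+\tfrac1{10}t+\tfrac1{45}\right).$$
The cubic has positive derivative on $\mathbb R$ and does not vanish at $1$, so the four roots are distinct. If $P'=P$, then $\varphi$ would permute the eigenvalues of $P$. Being close to the identity, it would fix all four, and so would be the identity. This contradicts $v\ne0$. Hence $P'\ne P$.

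Finally, suppose that $\mu$ charges $l,\dots,l+3$. The matrices $A^l,\dots,A^{l+3}$ form a basis of $\mathbb R[P]$, so
$$G_\mu(P)-G_\mu(A)=\sum_{j=0}^3\epsilon_jA^{l+j}.$$
The $\epsilon_j$ tend to $0$ as the kernel approaches the base point, and evaluation at $\mathbf 1$ shows that they sum to $0$. Thus $\mu'=\mu+\sum_j\epsilon_j\delta_{l+j}$ is a probability law, and $G_{\mu'}(P')=C^{-1}QC$. By (1), the pairs $(P,\mu)$ and $(P',\mu')$ give the same law to $Y$. ∎
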